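# Asymptotic Detection Limit of Fixed-Depth, Norm-Bounded Deep Unfolding for Every Bounded Observation Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—Compressed sensing (CS) radar detectors based on vector approximate message passing deep unfolding (VAMP-DU) set their thresholds from a Gaussian error term. The supporting state evolution (SE) needs an invariant or incoherent observation matrix. It excludes grids finer than the radar resolution, and it does not say how much a different network could gain. We determine the best asymptotic performance at each fixed depth for every sequence of observation matrices with bounded spectral norm. The networks have width linear in the number of cells, Lipschitz neurons, and arbitrary weights of bounded spectral norm. The noise is white Gaussian, and the cells are independent and identically distributed with a centered, compactly supported or Bernoulli–Gaussian law. We first prove that every such network is, to arbitrary accuracy, a local function of linear observations with locally Gaussian errors. We then derive an operator-valued SE that defines one equivalent Gaussian channel for each depth. Up to closure, the attainable pairs of cell-averaged false alarm and detection probabilities are exactly those of local detectors on this channel. The same SE gives the least mean squared error. A local-covariance VAMP network, built from the scene law and the noise power, approaches both limits. For stepped-frequency radar with randomly selected frequencies of nonuniform density, the SE becomes an explicit recursion on power spectra.**

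## I. INTRODUCTION

A compressed sensing (CS) radar tests more cells than it has measurements. Its detector must suppress the interference between targets, and it must know the distribution of what remains in order to set a threshold. The detectors of Anitori et al. [2] and Na et al. [3] do so by forming a pseudo-measurement, equal to the scene plus an approximately Gaussian error term.

Zhang et al. [1] obtain the pseudo-measurement from vector approximate message passing deep unfolding (VAMP-DU) [4]. They derive its Gaussianity for matrices with Haar singular vectors and report that training improves detection. This raises two questions for the matrix of a given radar. How well can a trained network of a given depth detect? Does the best network still have a Gaussian error term? The relevant earlier results fall into two types.

The first type establishes a Gaussian state evolution (SE). For VAMP this was done under rotational invariance [5]. Extensions cover nearly deterministic matrices with generic singular vectors [6], generalized invariant ensembles [7], and certain deterministic Fourier-type matrices [8]. These results require invariance or delocalization. A grid finer than the resolution violates both, because neighboring cells share a main lobe however large the scene becomes. For variable-density Fourier sampling, a colored SE has been observed numerically [9].

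The second type concerns optimality. Bayesian AMP is optimal among first-order methods for matrices with independent entries [10], [11], and Bayesian VAMP bounds the risk of convex regularization for rotationally invariant matrices [12]. A trained network belongs to neither class, since its weights may be arbitrary functions of the observation matrix. Borgerding et al. [4] observed that backpropagation nearly reproduces matched VAMP. Karan et al. [13] proved that learned denoisers attain the error of Bayesian AMP for Gaussian matrices. Neither work identifies the best network for a coherent matrix.

In this paper, we answer both questions in the large-system limit, assuming only a bound on the norm of the observation matrix. The scene has independent and identically distributed (i.i.d.) cells, and the noise is white Gaussian. The networks have fixed depth, linear width, and bounded weight norms and Lipschitz constants.

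There are two contributions. First, *Theorem 1* shows that each such network is approximately a local function of linear observations whose errors are locally Gaussian. It needs no Onsager correction and no randomness in the matrix or the weights.

Second, *Theorem 2* gives the exact optimal receiver operating characteristic (ROC) and mean squared error (MSE) at each depth. Both are determined by an SE whose states are operators. Both are approached by local-covariance VAMP (LC-VAMP), whose error term has a known Gaussian limit. The SE separates matrix entries that persist as the scene grows, such as main and grating lobes, from entries that vanish. The denoiser handles the former, and the latter become Gaussian noise.

The algebraic form of the recursion is that of expectation consistent inference [14], [15]. What we prove is which covariance entries it must retain, and that it is then exact and optimal. The proof uses the second-order Poincaré method [16]. Our decomposition of networks is related in spirit to regularity lemmas for Gaussian polynomials [17], and our use of a conditional expectation to operator-valued free probability [18].

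Section II formulates the problem. Section III derives the distribution of the error terms. Section IV proposes and analyzes LC-VAMP. Section V treats special matrices, and Section VI concludes.

## II. PROBLEM FORMULATION

### *A. Signal Model and Networks*

We use the real-valued formulation of [1]:

$$y=Ax+n,\qquad x=(x_1,\dots,x_N),\quad x_j\in\mathbb R^2,\quad n\sim\mathcal N(0,\sigma^2I). \tag{1}$$

*Assumption 1.* The matrices $A=A_N$ are deterministic, have $O(N)$ rows, and have bounded spectral norms. The noise level $\sigma>0$ is fixed. The cells $x_j$ are i.i.d. and independent of $n$. Their law is fixed, has mean zero and nonsingular covariance, and is either compactly supported or Bernoulli–Gaussian. The density $\rho=\mathbb P(x_j\ne0)$ lies in $(0,1)$.

Put $S=A^\top A/\sigma^2$, and fix $s>0$ with $S\preceq sI$.

A *network of depth $K$ and budget $\kappa$* has hidden layers

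$$h^k_a=\varphi^k_a(U^k_a),\qquad U^k=W_k\,(y,h^1,\dots,h^{k-1}),\qquad k=1,\dots,K, \tag{2}$$

and output $W_{\rm out}(y,h^1,\dots,h^K)$ plus a constant vector. Each layer, and the output, has at most $\kappa N$ entries. Each block $U_a^k$ has at most $\kappa$ entries, each $\varphi^k_a$ is $\kappa$-Lipschitz, and all weight matrices have spectral norm at most $\kappa$. Weights and neurons may depend in any way on $A$, $\sigma$ and the scene law. The budget is arbitrary but does not grow with $N$.

A *window system* is a list of $O(N)$ index sets $I_a$ of bounded size, with each index belonging to boundedly many of them. A *local map* has the form $\phi(u)=(\phi_a(u_{I_a}))_a$, with uniformly Lipschitz $\phi_a$. The windows need not be intervals. Throughout, "bounded" means uniformly in $N$.

A *detector of depth $K$* applies a local map with values in $[0,1]^N$ to the output of a depth-$K$ network. Its $j$-th entry $\chi_j$ is the probability of declaring a target in cell $j$. Its operating point is

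$$P_{\rm fa}=\lim\frac1N\sum_j\mathbb E[\chi_j\mid x_j=0],\qquad P_{\rm d}=\lim\frac1N\sum_j\mathbb E[\chi_j\mid x_j\ne0]. \tag{3}$$

Let $\mathcal R_K$ be the closure of the set of these points, over all budgets.

An arbitrary matrix sequence need not have limiting statistics. We therefore take all limits in $N$ along a fixed free ultrafilter, which is a consistent choice of subsequential limits. The results hold for every such choice.

### *B. Operators and Fields*

An *operator* is a sequence of deterministic matrices with $O(N)$ rows and columns and bounded spectral norms. Set

$$\tau(B)=\lim N^{-1}\operatorname{tr}B,\qquad \|B\|_2^2=\tau(B^\top B),$$

and identify operators at distance zero. An operator is *sparse* if each row and column has boundedly many nonzero entries. Let $B^{(\eta)}$ retain only the entries of $B$ with modulus at least $\eta$, and define

$$\operatorname{Loc}(B)=\lim_{\eta\downarrow0}B^{(\eta)}\quad\text{in }\|\cdot\|_2. \tag{4}$$

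We call $B$ *local* if $\operatorname{Loc}(B)=B$, and *diffuse* if $\operatorname{Loc}(B)=0$. Appendix A lists the properties of $\operatorname{Loc}$ that we use.

Part of the noise can be used to smooth the scene. Choose $t>0$ with $ts\le1$, and realize the noise as

$$n=A\nu+(\sigma^2I-tAA^\top)^{1/2}g_0, \tag{5}$$

where $\nu\sim\mathcal N(0,tI)$, $g_0\sim\mathcal N(0,I)$ and $x$ are independent.

The log-density of $x_j+\nu_j$ relative to a suitable Gaussian law is Lipschitz. For a compactly supported law, take $\mathcal N(0,tI)$. For a Bernoulli–Gaussian law, take the wider mixture component. By [19, Theorem 1], every log-Lipschitz perturbation of a Gaussian law is a Lipschitz image of the standard Gaussian law.

One further Gaussian coordinate suffices to sample $x_j$ given $x_j+\nu_j$. We thus obtain i.i.d. standard Gaussian vectors $\gamma_j\in\mathbb R^3$ such that $(x_j,\nu_j)$ is a measurable function of $\gamma_j$, while $x_j+\nu_j$ is a Lipschitz function of $\gamma_j$. In particular, $y$ is Lipschitz in $g=(\gamma,g_0)$.

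For sequences of random vectors of length $O(N)$, put

$$\langle u,v\rangle=\lim N^{-1}\mathbb E[u^\top v],\qquad\|u\|^2=\langle u,u\rangle.$$

A *field* is a limit in this norm of centered, uniformly Lipschitz functions of $g$ and of auxiliary independent standard Gaussian vectors. Fields of a given length, identified at distance zero, form a Hilbert space. Both $x$ and $\nu$ are fields, because Lipschitz functions of $\gamma_j$ are dense in $L^2$. Our spaces of fields contain members of all lengths and are closed under stacking.

We need four further definitions.

- $\mathcal V_k$ is the closure of the centered outputs of depth-$k$ networks.
- $\Phi(\mathcal U)$ is the closure of the centered local maps of fields in $\mathcal U$.
- The *local covariance* is $[u,v]=\operatorname{Loc}(\mathbb E[uv^\top])$. For local $L$, it satisfies $\langle u,Lv\rangle=\tau([u,v]L^\top)$.
- Two fields have the same *local law*, written $u\doteq v$, if $\lim N^{-1}\sum_a\mathsf W_2^2(u_{I_a},v_{I_a})=0$ for every window system. Here $\mathsf W_2$ is the quadratic Wasserstein distance between the laws.

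Local maps compose, so $\Phi(\Phi(\mathcal U))=\Phi(\mathcal U)$. By Equation (2),

$$\mathcal V_{k+1}=\overline{\{Bu:\ B\text{ an operator},\ u\in\Phi(\mathcal V_k)\}}. \tag{6}$$

## III. ERROR TERM DISTRIBUTION PROOF

The following theorem describes the error terms of all networks at once.

*Theorem 1.* Under Assumption 1, there are closed spaces of fields $\mathcal G\subset\mathcal H$ with the following properties. The space $\mathcal H$ contains $x$ and $n$, and is stable under operators and centered local maps. The space $\mathcal G$ is stable under local operators. Moreover:

(a) If $G\in\mathcal G$, there is a Gaussian field $G^*$, independent of $x$, with $[G^*,G^*]=[G,G]$. Every such $G^*$ satisfies $(x,G)\doteq(x,G^*)$.

(b) Let $\mathcal Y_k$ consist of the fields in $\mathcal V_k$ of the form $Lx+G$, with $L$ local and $G\in\mathcal G$. Then $\Phi(\mathcal V_k)=\Phi(\mathcal Y_k)$.

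(c) $Bn\in\mathcal G$ for every operator $B$. If $B$ is diffuse and $u\in\mathcal H$ is orthogonal to $\mathcal G$, then $Bu\in\mathcal G$.

Part (a) implies $x\perp\mathcal G$. Applied to a stack of two fields, it also gives

$$G,G'\in\mathcal G,\quad[G',G]=0\quad\Longrightarrow\quad G'\perp\Phi(x,G), \tag{7}$$

because their Gaussian counterparts may then be chosen independent.

*Proof.* Step 1 constructs the two spaces and proves (a). Step 2 decomposes a network level by level and proves (b). Step 3 proves (c).

### *A. Step 1: A General Network*

We enlarge the class (2) by giving the network access to the hidden variables. Level zero is $h^0=(\psi(\gamma_j))_j$, where $\psi$ is any fixed vector-valued Lipschitz function. The vector $h$ stacks $h^0$ and boundedly many higher levels of width $O(N)$, defined by

$$h_a=\varphi_a(U_a),\qquad U=Wh+Vg_0. \tag{8}$$

Here $W$ and $V$ are operators. Each block $U_a$ has bounded size and uses only lower levels of $h$. The functions $\varphi_a$ are smooth, with uniformly bounded first and second derivatives.

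A *smooth field* is the centered version of $u=Ch+C_0g_0$, for operators $C$ and $C_0$. Let $\mathcal H$ be the closure of the smooth fields. It is a linear space, because two networks can be placed side by side.

Mollifying Lipschitz neurons at scale $\eta$ changes the output by $O(\eta\sqrt N)$ in Euclidean norm. Hence $\mathcal H$ has the stated stability properties. For the same reason, networks (2) with smooth neurons give a dense subset of $\mathcal V_k$. By Equation (5), these networks have the form (8) with $h^0=x+\nu$.

Let $D=\partial h/\partial U$ be the block matrix of the gradients $\nabla\varphi_a(U_a)^\top$, with zero rows at level zero. Define

$$T=(I-DW)^{-1},\qquad \mathsf B(u)=\mathbb E[CT]. \tag{9}$$

The inverse is a finite Neumann series, so $T$ is bounded. It is block triangular, with identity blocks on the diagonal. Each row $\beta^\top$ of $CT$ is the *sensitivity* of the corresponding entry of $u$: it lists the derivatives with respect to additive perturbations of the neurons.

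Call a smooth field *flat* if it has a representation in which $\mathsf B(u)$ is diffuse. Let $\mathcal G_0$ be the closure of the flat fields. It is stable under local operators and contains every field $C_0g_0$. We prove the next lemma in Appendix B.

*Lemma 1.* Let $F=(F_1,\dots,F_m)$ be a fixed number of entries of a smooth field, with indices depending on $N$. Suppose that the sensitivity $\beta$ of each entry satisfies $\max_a|\mathbb E\beta_a|\to0$. Then:

(i) $\sup_{|v|\le1}\operatorname{Var}(\beta^\top v)\to0$ for each of these sensitivities.

(ii) For any set $I$ of boundedly many cells, $\mathsf W_2\big((\gamma_I,F),(\gamma_I,F^*)\big)\to0$. Here $F^*$ is centered Gaussian, independent of $\gamma$, and has the covariance of $F$.

By (A4) of Appendix A, the hypothesis of *Lemma 1* holds uniformly for all but $o(N)$ entries of a flat field. Only $o(N)$ windows meet the exceptional entries. Consequently,

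$$(\gamma,G)\doteq(\gamma,G^*),\qquad G^*=(\mathbb E[GG^\top])^{1/2}z, \tag{10}$$

where $z$ is an independent standard Gaussian vector. By (A6), this extends to every $G\in\mathcal G_0$. In particular, $x$ and $\nu$ are orthogonal to $\mathcal G_0$.

Now define

$$\mathcal G=\overline{\{L\nu+G:\ L\text{ local},\ G\in\mathcal G_0\}}. \tag{11}$$

Equation (10) gives $(x,L\nu+G)\doteq(x,L\nu+G^*)$. The last field is Gaussian and independent of $x$. Taking limits and using (A6) proves (a).

### *B. Step 2: Decomposition of a Network*

Let $u$ be a smooth field with levels $0,\dots,k$. Let $L_k$ be the local part of the level-$k$ block of $\mathsf B(u)$. Subtracting $L_kh^k$ from $u$ makes this block diffuse.

Repeat this operation on the remainder at levels $k-1,\dots,0$. By the triangular form of $T$, a subtraction at level $l$ leaves all higher blocks unchanged. After centering, we obtain

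$$u=\sum_{l=1}^kL_lh^l+\big(L_0h^0+G\big),\qquad L_l\text{ local},\quad G\text{ flat}. \tag{12}$$

Suppose that $u$ comes from a network (2). Then $u$ and all the centered terms $L_lh^l$ with $l\ge1$ lie in $\mathcal V_k$. So does the term in parentheses, which equals $L_0x+(L_0\nu+G)$. It therefore belongs to $\mathcal Y_k$.

For $l\ge1$, the layer $h^l$ is a local map of $U^l$, so the sum in (12) lies in $\Phi(\mathcal V_{k-1})$. The sum is empty when $k=0$. Induction gives $\mathcal V_k\subset\Phi(\mathcal Y_k)$, which proves (b).

The same induction applied to the general networks (8) gives

$$\mathcal H=\Phi(\gamma,\mathcal G_0). \tag{13}$$

### *C. Step 3: The Action of Diffuse Operators*

By Equation (13), a dense subset of $\mathcal H$ consists of the centered fields

$$u_a=\phi_a(\gamma_{I_a},G_{J_a}),$$

where $G$ is flat and the $\phi_a$ have uniformly bounded first and second derivatives. For such a field, put

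$$\alpha_a=\mathbb E\,\nabla_G\phi_a(\gamma_{I_a},G_{J_a}),\qquad \bar u_a=u_a-\alpha_a^\top G_{J_a}. \tag{14}$$

We first show that $\bar u\perp\mathcal G_0$. For $G'\in\mathcal G_0$, apply Equation (10) to the stack $(G,G')$. Gaussian integration by parts gives

$$\langle\bar u,G'\rangle=\lim\frac1N\sum_a\Big(\mathbb E\nabla_G\phi_a(\gamma_{I_a},G^*_{J_a})-\alpha_a\Big)^{\!\top}\mathbb E\big[G^*_{J_a}G'^*_a\big]=0. \tag{15}$$

The last equality holds by Cauchy–Schwarz, because $\nabla_G\phi_a$ is uniformly Lipschitz and the local laws agree. Since $u-\bar u\in\mathcal G_0$, the field $\bar u$ is the projection of $u$ onto $\mathcal H\ominus\mathcal G_0$. The fields $\bar u$ are therefore dense in that space.

Next, include $\gamma$ in level zero and append the $u_a$ as a new top level. The sensitivity of $\bar u_a$ consists of a unit entry at the new neuron, entries at $\gamma_{I_a}$, and the vector

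$$\sum_{i\in J_a}\big(\partial_{G_i}\phi_a-\alpha_{a,i}\big)\,\beta(G_i). \tag{16}$$

The inner product of the mean of (16) with a unit vector $v$ is $\sum_i\operatorname{Cov}(\partial_{G_i}\phi_a,\beta(G_i)^\top v)$. By *Lemma 1*(i), this mean tends to zero in Euclidean norm for all but $o(N)$ indices $a$. It is bounded for the others.

Thus $\mathsf B(\bar u)$ is at distance zero from a sparse operator. If $B$ is diffuse, then $\mathsf B(B\bar u)=B\,\mathsf B(\bar u)$ is diffuse, and $B\bar u$ is flat. By density, $B$ maps $\mathcal H\ominus\mathcal G_0$ into $\mathcal G_0$. As $\mathcal G_0\subset\mathcal G$, this proves the second assertion of (c).

Finally, for any operator $B$, Equation (5) gives

$$Bn=\operatorname{Loc}(BA)\,\nu+\big(BA-\operatorname{Loc}(BA)\big)\nu+B(\sigma^2I-tAA^\top)^{1/2}g_0 .$$

The middle term lies in $\mathcal G_0$ because $\nu\perp\mathcal G_0$. The other two lie in $\mathcal G$ by definition. *Theorem 1* follows. □

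## IV. PROPOSAL AND ANALYSIS OF LC-VAMP

### *A. LC-VAMP Algorithm*

For a local operator $0\preceq\Lambda\preceq sI$, define the *equivalent channel*

$$r^\circ=\Lambda x+\Lambda^{1/2}z,\qquad z\sim\mathcal N(0,I)\text{ independent of }x. \tag{17}$$

When $\Lambda$ is a positive scalar, this is the pseudo-measurement of [1] multiplied by its precision. The form (17) also allows $\Lambda$ to be singular.

Let $m^\circ$ be the orthogonal projection of $x$ onto $\Phi(r^\circ)$. It is the best estimate of the scene from windows of arbitrarily large bounded size. Put

$$\Sigma(\Lambda)=[x-m^\circ,x-m^\circ].$$

Let $\mathcal R(\Lambda)$ be the closure of the operating points of all local maps of $r^\circ$ with values in $[0,1]^N$.

Starting from $Q_0=\operatorname{Cov}(x)^{-1}$, we define the SE by

$$R_k=(S+Q_k)^{-1}, \tag{18a}$$
$$\Lambda_k=\operatorname{Loc}(R_k)^{-1}-Q_k, \tag{18b}$$
$$\Sigma_k=\Sigma(\Lambda_k), \tag{18c}$$
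$$Q_{k+1}=\Sigma_k^{-1}-\Lambda_k. \tag{18d}$$

This recursion is well defined. Suppose that $Q_k$ is local and $Q_k\succeq Q_0$. Applying $\operatorname{Loc}$ to $(sI+Q_k)^{-1}\preceq R_k\preceq Q_k^{-1}$ gives $0\preceq\Lambda_k\preceq sI$. Furthermore, for some $c>0$,

$$cI\preceq\Sigma_k\preceq(Q_0+\Lambda_k)^{-1}. \tag{19}$$

The upper bound is the error covariance of the linear estimate $(Q_0+\Lambda_k)^{-1}r^\circ$, which lies in $\Phi(r^\circ)$. For the lower bound, note that $r^\circ$ can be generated from $x+s^{-1/2}z'$, with $z'$ standard Gaussian: multiply by $\Lambda_k$ and add independent noise of covariance $\Lambda_k-\Lambda_k^2/s$. In this stronger channel, the cells are independent and have nonsingular posterior covariances.

By (19), $Q_{k+1}$ is again a local operator with $Q_{k+1}\succeq Q_0$.

---
**Algorithm 1** Local-Covariance VAMP Detector

**Require:** $y$, $A$, $\sigma$, the operators in (18), local maps $m_0,\dots,m_{K-1}$ (denoisers), a local decision map $\chi$

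**Initialize** $p^0=0$

**for** $k=0,\dots,K$ **do**

1. $\hat x^k=R_k\,(A^\top y/\sigma^2+p^k)$
2. $r^k=(\Lambda_k+Q_k)\,\hat x^k-p^k$
3. **if** $k<K$: $\ p^{k+1}=\Sigma_k^{-1}m_k(r^k)-r^k$

**end for**

**Return** $\hat x^K$, $r^K$, $\chi(r^K)$

---

Algorithm 1 is a depth-$K$ network followed by a decision map. The *ideal iterates* are obtained by replacing $m_k(r^k)$ with the orthogonal projection $m^k$ of $x$ onto $\Phi(r^k)$.

### *B. Analysis of LC-VAMP*

*Theorem 2.* Let Assumption 1 hold, fix $K\ge0$, and let $\hat x^k$ and $r^k$ be the ideal iterates.

(a) *Gaussian error term.* The field $w^K=r^K-\Lambda_Kx$ satisfies $(x,w^K)\doteq(x,\Lambda_K^{1/2}z)$.

(b) *Optimal MSE.* Every estimate $\hat x$ computed by a depth-$K$ network of bounded budget satisfies

$$\|x-\hat x\|^2=\tau(R_K)+\|\hat x-\hat x^K\|^2. \tag{20}$$

(c) *Optimal ROC.* $\mathcal R_K=\mathcal R(\Lambda_K)$.

(d) *Attainment.* For each $\eta>0$, there are denoisers for which the iterates of Algorithm 1 are within $\eta$ of the ideal iterates at all depths $k\le K$. Algorithm 1 therefore approaches the MSE $\tau(R_K)$ and, with a suitable $\chi$, any prescribed point of $\mathcal R_K$.

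*Proof.* Write

$$q^k=Q_kx-p^k,\qquad e^k=x-\hat x^k,\qquad d^k=x-m^k,\qquad w^k=r^k-\Lambda_kx.$$

These fields lie in $\mathcal H$, and $p^k,\hat x^k,r^k\in\mathcal V_k$ by Equation (6). Substitution in Algorithm 1 gives

$$e^k=R_k(q^k-A^\top n/\sigma^2), \tag{21a}$$
$$w^k=q^k-(\Lambda_k+Q_k)e^k, \tag{21b}$$
$$q^{k+1}=\Sigma_k^{-1}d^k+w^k. \tag{21c}$$

We prove the following statements together by induction on $k$:

$$q^k\perp\mathcal G,\qquad[q^k,x]=I,\qquad[q^k,q^k]=Q_k, \tag{22a}$$
$$e^k\perp\mathcal V_k, \tag{22b}$$
$$w^k\in\mathcal G,\qquad[w^k,w^k]=\Lambda_k, \tag{22c}$$
$$d^k\perp\Phi(\mathcal V_k). \tag{22d}$$

Statement (22a) holds for $q^0=Q_0x$. Assume (22a) at index $k$, and all four statements at smaller indices.

*1) The estimation error is orthogonal to every depth-$k$ network.* By *Theorem 1*(c), $q^k$ is orthogonal to $Bn$ for every operator $B$. It is also orthogonal to $Bx$ and $Bq^k$ for every diffuse $B$. Hence, for all operators $B$ of matching size,

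$$\langle q^k,Bx\rangle=\tau(B^\top),\qquad\langle q^k,Bq^k\rangle=\tau(Q_kB^\top),\qquad\langle q^k,Bn\rangle=0. \tag{23}$$

It follows that

$$\langle q^k-A^\top n/\sigma^2,By\rangle=\tau(A^\top B^\top)-\tau(A^\top B^\top)=0.$$

By (21a), $e^k\perp\mathcal V_0$. Equation (23) also gives

$$\|e^k\|^2=\tau\big(R_k(Q_k+S)R_k\big)=\tau(R_k). \tag{24}$$

Suppose that $e^k\perp\mathcal V_l$ for some $l<k$, and take any operator $B$. Split $BR_k$ into its local and diffuse parts. Equations (21a), (21c) and *Theorem 1*(c) yield

$$Be^k=L'd^{k-1}+G',\qquad L'=\operatorname{Loc}(BR_k)\,\Sigma_{k-1}^{-1},\qquad G'\in\mathcal G. \tag{25}$$

By (22d) at index $k-1$, the term $L'd^{k-1}$ is orthogonal to $\Phi(\mathcal V_l)$. The field $Be^k$ is orthogonal to $\mathcal V_l$, because $\mathcal V_l$ is stable under $B^\top$. Thus $G'\perp\mathcal V_l$.

For $Y=Lx+G\in\mathcal Y_l$, we obtain $[G',G]=[G',Y]=0$. Equation (7) then gives $G'\perp\Phi(Y)$. By *Theorem 1*(b), $G'\perp\Phi(\mathcal V_l)$.

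We conclude that $Be^k\perp\Phi(\mathcal V_l)$ for every $B$. By Equation (6), this says that $e^k\perp\mathcal V_{l+1}$. Induction on $l$ proves (22b).

*2) The error term is Gaussian.* Equations (21a) and (21b) give

$$w^k=\big(I-(\Lambda_k+Q_k)R_k\big)q^k+(\Lambda_k+Q_k)R_kA^\top n/\sigma^2. \tag{26}$$

The operator multiplying $q^k$ is diffuse by (18b). Hence $w^k\in\mathcal G$ by *Theorem 1*(c).

For any $Y=Lx+G\in\mathcal Y_k$, statement (22b) implies

$$0=[(\Lambda_k+Q_k)e^k,Y]=[q^k-w^k,Lx+G]=L^\top-[w^k,G]. \tag{27}$$

The choice $Y=r^k=\Lambda_kx+w^k$ gives $[w^k,w^k]=\Lambda_k$. This proves (22c). By *Theorem 1*(a), $(x,r^k)\doteq(x,r^\circ)$ for the channel with $\Lambda=\Lambda_k$. In particular, $[d^k,d^k]=\Sigma_k$.

*3) The pseudo-measurement is sufficient.* Let $\mathcal G_\perp=\{G\in\mathcal G:[G,w^k]=0\}$. Given $Y=Lx+G\in\mathcal Y_k$, project $G$ onto the closure of $\{Mw^k:M\text{ local}\}$. This writes $G=G_\parallel+G_\perp$ with $G_\perp\in\mathcal G_\perp$.

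Since $\|Mw^k\|\le\sqrt s\,\|M\|_2$ for local $M$, duality gives $\|[u,w^k]\|_2\le\sqrt s\,\|u\|$ for every field $u$. By Equation (27),

$$\|L-M\Lambda_k\|_2=\big\|[G_\parallel-Mw^k,w^k]\big\|_2\le\sqrt s\,\|G_\parallel-Mw^k\|.$$

Choose local $M_i$ with $M_iw^k\to G_\parallel$. Then $M_i\Lambda_kx\to Lx$, and so $Y=\lim_iM_ir^k+G_\perp$. *Theorem 1*(b) now gives

$$\Phi(\mathcal V_k)\subset\Phi(r^k,\mathcal G_\perp). \tag{28}$$

For $G\in\mathcal G_\perp$, *Theorem 1*(a) gives

$$(x,r^k,G)\doteq(x,r^\circ,G^*),\qquad G^*\text{ independent of }(x,r^\circ). \tag{29}$$

Let $\phi$ be a local map, and put $\bar\phi(r)=\mathbb E\,\phi(r,G^*)$, which is again a local map. Since $d^k\in\Phi(x,r^k)$, Equation (29) implies

$$\langle d^k,\phi(r^k,G)\rangle=\langle d^k,\bar\phi(r^k)\rangle=0.$$

Together with (28), this proves (22d).

*4) The next iterate.* The definition of $d^k$ gives $[d^k,r^k]=0$ and $[d^k,x]=\Sigma_k$. Hence $[d^k,w^k]=-\Sigma_k\Lambda_k$, and (21c) yields

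$$[q^{k+1},w^k]=0,\qquad[q^{k+1},x]=I,\qquad[q^{k+1},q^{k+1}]=\Sigma_k^{-1}-\Lambda_k=Q_{k+1}. \tag{30}$$

Also $q^{k+1}\in\Phi(x,w^k)$, so $q^{k+1}\perp\mathcal G_\perp$ by Equation (7). Every $G\in\mathcal G$ splits as $G_\parallel+G_\perp$, so $q^{k+1}\perp\mathcal G$. This is (22a) at index $k+1$, and the induction is complete.

*5) Conclusions.* Part (a) follows from (22c) and *Theorem 1*(a). Part (b) follows from (22b), (24) and the Pythagorean theorem, since $e^K$ is also orthogonal to deterministic vectors.

For (d), choose a local map $m_k$ whose MSE on the channel with $\Lambda=\Lambda_k$ is at most $\tau(\Sigma_k)+\eta_k^2$. Equality of local laws gives $\|m_k(r^k)-m^k\|\le\eta_k$. Denoting the actual iterates by a tilde, we have

$$\|\tilde p^{k+1}-p^{k+1}\|\le C\eta_k+C\big(1+\operatorname{Lip}(m_k)\big)\|\tilde p^k-p^k\|, \tag{31}$$

where $C$ does not depend on the denoisers. Choose $(\eta_k,m_k)$ in the order $k=K-1,\dots,0$, making each $\eta_k$ small relative to the Lipschitz constants already chosen. All errors in $p^k$, $\hat x^k$ and $r^k$ can then be made arbitrarily small.

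For a fixed decision map $\chi$, the operating point of $\chi(\tilde r^K)$ therefore approaches that of $\chi(r^\circ)$. This gives $\mathcal R(\Lambda_K)\subset\mathcal R_K$.

Conversely, take any depth-$K$ detector. By (28), its decision vector is a limit of vectors $\phi(r^K,G)$ with $G\in\mathcal G_\perp$. We may clip $\phi$ to $[0,1]^N$. The centered vector of indicators $1\{x_j\ne0\}$ lies in $\Phi(x)$. Hence, by (29), $\phi(r^K,G)$ has the same operating point as $\bar\phi(r^\circ)$. Thus $\mathcal R_K\subset\mathcal R(\Lambda_K)$, which finishes the proof of (c) and (d). □

*Theorem 2* reduces threshold design to the channel (17). Let $\ell$ be $\rho$ plus the projection of the centered target indicators onto $\Phi(r^\circ)$. It is the local posterior probability of a target. For every local decision map and every $c\in(0,1)$,

$$(1-c)\rho P_{\rm d}-c(1-\rho)P_{\rm fa}=\lim\frac1N\sum_j\mathbb E[(\ell_j-c)\chi_j]\le\lim\frac1N\sum_j\mathbb E(\ell_j-c)_+. \tag{32}$$

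Steep ramps applied to local approximations of $\ell$ approach equality. The optimal ROC is thus obtained by thresholding $\ell$, with randomization at ties. The threshold depends only on $\Lambda_K$, the scene law and the desired $P_{\rm fa}$.

VAMP-DU and the detector of [1] compute some of their scalar parameters from $y$. The next corollary shows that such adaptation does not improve the limits.

*Corollary 1.* Under Assumption 1, consider $e^{o(N)}$ depth-$K$ networks or detectors with common bounds, and select one by an arbitrary measurable function of $y$. The resulting MSE is at least $\tau(R_K)$, and the resulting operating point lies in $\mathcal R(\Lambda_K)$.

*Proof.* The set $\mathcal R(\Lambda_K)$ is closed and convex. For detection it therefore suffices to bound the averages $F_\vartheta=N^{-1}\sum_j\omega(x_j)\chi^\vartheta_j(y)$, where $\vartheta$ labels the detectors and $\omega$ depends only on whether $x_j=0$.

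Replace $\omega(x_j)$ by a bounded Lipschitz function of $\gamma_j$. The expected error, maximized over $\vartheta$, can be made arbitrarily small. Each $F_\vartheta$ is then $O(N^{-1/2})$-Lipschitz in $g$. Gaussian concentration and a union bound give $\mathbb E\max_\vartheta|F_\vartheta-\mathbb EF_\vartheta|\to0$. The selection therefore gains nothing over the best deterministic choice, to which *Theorem 2* applies.

For the MSE, use the same argument for $N^{-1/2}|x-\hat x^\vartheta|$, after approximating $x_j$ in $L^2$ by a Lipschitz function of $\gamma_j$. □

Corollary 1 covers VAMP-DU when its adaptive scalars are confined to compact sets that avoid zero denominators. Indeed, rounding them to a grid of spacing $1/N$ changes the output negligibly. A hard threshold is also covered whenever the limiting fraction of statistics within $\eta$ of it vanishes as $\eta\downarrow0$.

## V. SPECIAL OBSERVATION MATRICES

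In this section the law of $x_j$ is also circularly symmetric, as in the experiments of [1].

### *A. Two Extreme Cases*

Suppose that $\operatorname{Loc}(S^i)$ is a multiple of the identity for every $i$, as it is under the genericity condition of [6]. Polynomial approximation shows that $\operatorname{Loc}(R_k)$ is then scalar whenever $Q_k$ is. The equivalent channel has independent cells, and $m^\circ$ is the cellwise posterior mean. SE (18) reduces to the scalar SE of matched VAMP [5].

Suppose instead that $S$ is local, as for a contiguous frequency band or a convolution with a fixed summable kernel. Then $R_k$ is local and $\Lambda_k=S$ for all $k$. Hence $\mathcal R_K=\mathcal R_0$ for every $K$: a matched filter followed by a windowed decision already approaches the performance of every fixed depth.

### *B. Stepped-Frequency Radar*

A sparse frequency set on a fine range grid lies between these two cases.

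*Corollary 2.* Let $A$ be the real-valued form of an arbitrary set of rows of the unitary discrete Fourier matrix, and put $\Delta=\operatorname{Loc}(A^\top A)$. Then $\Delta$, $Q_k$ and $\Lambda_k$ are complex circulant operators, and

$$\Lambda_k=\Delta Q_k\big(\sigma^2Q_k+I-\Delta\big)^{-1}. \tag{33}$$

Suppose further that frequency $l$ is retained independently with probability $\delta(l/N)$, where $\delta:[0,1]\to[0,1]$ is Riemann integrable. Almost surely, SE (18) is then the recursion on spectra

$$\Lambda_k(\theta)=\frac{\delta(\theta)\,Q_k(\theta)}{\sigma^2Q_k(\theta)+1-\delta(\theta)},\qquad Q_{k+1}(\theta)=\frac1{\Sigma_k(\theta)}-\Lambda_k(\theta). \tag{34}$$

Here $\Sigma_k(\theta)$ is the power spectral density, per real dimension, of $x_j-\mathbb E[x_j\mid r^\circ]$ in the stationary channel (17) on $\mathbb Z$ with spectrum $\Lambda_k$. The least MSE at depth $K$ is

$$2\int_0^1\frac{d\theta}{\Lambda_K(\theta)+Q_K(\theta)}.$$

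*Proof.* Let $O$ be any sequence of cyclic shifts combined with multiplication by a power of the imaginary unit. It is a sparse orthogonal operator that preserves the law of $x$. By (A1), $O\Delta O^\top=\Delta$. If $\Lambda$ is complex circulant, then $(Ox,Or^\circ)$ has the law of $(x,r^\circ)$, and so $O\Sigma(\Lambda)O^\top=\Sigma(\Lambda)$.

These identities hold for every sequence $O$, and hence uniformly over the finite group of such maps. Averaging over the group gives complex circulant representatives.

If $Q_k$ is complex circulant, it commutes with the projection $A^\top A$. Thus

$$\operatorname{Loc}(R_k)=\Delta(\sigma^{-2}I+Q_k)^{-1}+(I-\Delta)Q_k^{-1}.$$

Induction on $k$ now gives (33).

For random frequencies, Hoeffding's inequality shows that, almost surely, $A^\top A$ differs from its mean by entries of size $O(\sqrt{\log N/N})$. The difference is diffuse. The mean is a $\|\cdot\|_2$-limit of banded circulants, by trigonometric approximation of $\delta$. So $\Delta$ has spectrum $\delta$.

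Bounded limits of banded circulants are identified with $L^\infty[0,1]$ through their spectra. Let $\Lambda$ be such an operator, and approximate $\Lambda$ and $\Lambda^{1/2}$ by banded circulants. The entries of $(x,r^\circ)$ at bounded cyclic offsets from any cell then converge in law to the stationary channel. They are asymptotically independent of any bounded number of entries whose offsets diverge.

Approximate $\mathbb E[x_0\mid r^\circ]$ on $\mathbb Z$ by Lipschitz functions of finite windows, and slide these functions around the cycle. The resulting fields converge to some $m\in\Phi(r^\circ)$. The preceding independence gives $x-m\perp\Phi(r^\circ)$, so $m=m^\circ$. The same approximations show that $\Sigma(\Lambda)$ has the stated spectrum. Equation (34) follows by induction, and the MSE formula follows from $\tau(R_K)=\tau((\Lambda_K+Q_K)^{-1})$. □

Where $\delta(\theta)>0$, the equivalent noise spectrum is

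$$\frac1{\Lambda_k(\theta)}=\frac{\sigma^2}{\delta(\theta)}+\frac{1-\delta(\theta)}{\delta(\theta)\,Q_k(\theta)}. \tag{35}$$

The first term is thermal noise. The second is sidelobe interference, and it is the only term affected by depth. An oversampled range grid corresponds to a density $\delta$ that vanishes outside the transmitted band. There $\Lambda_k(\theta)=0$ at every depth.

## VI. CONCLUSION

For i.i.d. scenes in white Gaussian noise, we have determined the best asymptotic ROC and MSE of fixed-depth, linear-width, norm-bounded networks on every bounded sequence of observation matrices. One operator-valued SE gives both limits. LC-VAMP approaches them with an error term whose local law is Gaussian in the limit, so optimal detection and threshold setting are compatible even for coherent matrices.

The results concern cell-averaged probabilities at fixed false alarm rates. They give no convergence rate and no bound on the window size needed for a given accuracy. They do not cover depths or budgets that grow with $N$, and the attaining network uses the scene law and the noise power.

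## APPENDIX A

We collect the properties of operators and fields used above.

Each $B^{(\eta)}$ is sparse, since the rows and columns of $B$ have bounded Euclidean norm. The family $B^{(\eta)}$ is Cauchy as $\eta\downarrow0$, by the Pythagorean theorem. For sparse $C$, we have $\tau(C^\top(B-B^{(\eta)}))=O(\eta)$. Thus $\operatorname{Loc}$ is the orthogonal projection onto the closure of the sparse operators.

After complexification, square operators of a given size form a tracial ultraproduct of matrix algebras, which is a finite von Neumann algebra. The sparse operators form a unital $*$-subalgebra, whose strong closure consists of the local operators. Rectangular operators are handled by padding with zeros. Facts (A1)–(A3) are standard in this setting [20].

(A1) $\operatorname{Loc}$ is the trace-preserving conditional expectation onto the local operators. It maps operators to operators and preserves the order $\preceq$. For local $L$ and $L'$, it satisfies $\operatorname{Loc}(LBL')=L\operatorname{Loc}(B)L'$.

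(A2) Local operators are closed under sums, products, transposes, bounded inverses and positive square roots. By Kaplansky's density theorem, each is a $\|\cdot\|_2$-limit of sparse operators with uniformly bounded spectral norms.

(A3) $\operatorname{Loc}$ extends continuously to the completion in the normalized trace norm $\|\cdot\|_1$. An element of this completion that lies between $0$ and a multiple of $I$ is an operator.

Lipschitz functions of a Gaussian vector have bounded covariance, and $\|\mathbb E[uv^\top]\|_1\le\|u\|\|v\|$. Hence (A3) defines $[u,v]$ for all fields, continuously in $u$ and $v$. The upper bound in (19) shows that $\Sigma(\Lambda)$ is an operator.

(A4) If $B$ is diffuse, then $\lim N^{-1}\sum_a\max_bB_{ab}^2=0$. Indeed, $\|B^{(\eta)}\|_2^2=\tau(B^\top B^{(\eta)})=0$ for every $\eta>0$.

(A5) A closed space of fields that is stable under sparse operators is stable under local operators. To see this, take the approximants $L_i$ of (A2). Then $L_iu\to Lu$ when $u$ has bounded covariance, and by density for all fields. This applies in particular to $\Phi(\mathcal U)$.

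(A6) The relation $\doteq$ is preserved by local maps and by limits of fields. If $u\doteq v$, the correspondence $\phi(u)\mapsto\phi(v)$ preserves norms. It therefore extends to an isometry from $\Phi(u)$ onto $\Phi(v)$, which commutes with local operators by the argument of (A5).

For positive semidefinite matrices, the Powers–Størmer inequality states that $\|C^{1/2}-C'^{1/2}\|_F^2\le\operatorname{tr}|C-C'|$. Applied to full covariances, it shows that $(\mathbb E[GG^\top])^{1/2}z$ is a field that depends continuously on $G$. Applied within windows, it shows that Gaussian fields with equal local covariances have the same local law. This remains true jointly with $x$ when both are independent of $x$.

## APPENDIX B

We first bound the entries of products of random matrices, and then prove *Lemma 1*. Constants $C$ do not depend on $N$.

*Lemma 2.* Let $g$ be a standard Gaussian vector. Let $Z$ be a product of boundedly many factors, each of which is an operator or a matrix $\operatorname{diag}(f(g))$. Assume that each such $f$ has bounded entries and is uniformly Lipschitz in Euclidean norm. Then, for every $p\ge2$ and deterministic $v$,

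$$\sum_a\|(Zv)_a\|_{L^p}^2\le C_p|v|^2. \tag{36}$$

*Proof.* We use induction on the number of diagonal factors, for all $p$ simultaneously. With no such factor, the claim is immediate. In general, $\sum_a(\mathbb E(Zv)_a)^2\le C|v|^2$, so it suffices to bound the fluctuations.

For each diagonal factor, write $Z=Z_i'\operatorname{diag}(f_i)Z_i''$. The product rule gives

$$|\nabla(Zv)_a|^2\le C\sum_i\sum_b(Z_i')_{ab}^2\,(Z_i''v)_b^2.$$

Combine the Gaussian inequality $\|F-\mathbb EF\|_{L^p}\le C_p\|\nabla F\|_{L^p}$ with the inequalities of Minkowski and Hölder. This gives

$$\|(Zv)_a-\mathbb E(Zv)_a\|_{L^p}^2\le C_p\sum_i\sum_b\|(Z_i')_{ab}\|_{L^{2p}}^2\,\|(Z_i''v)_b\|_{L^{2p}}^2 .$$

Sum over $a$, applying the induction hypothesis to each column of $Z_i'$. Then sum over $b$, applying it to $Z_i''v$. □

The matrices $D$ and $T$ in Equation (9) are finite sums of such products.

*Proof of Lemma 1.* For a vector $v$ with the block structure of $U$, we have

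$$\beta^\top(\mathrm dD)\,v=\sum_a\beta_a\,v_a^\top\nabla^2\varphi_a(U_a)\,\mathrm dU_a. \tag{37}$$

Since $U$ is Lipschitz in $g$, this differential has squared norm at most $C\sum_a\beta_a^2|v_a|^2$.

*Part (i).* We have $\mathrm dT=T(\mathrm dD)WT$, and therefore $\mathrm d(\beta^\top v)=\beta^\top(\mathrm dD)WTv$ for deterministic $v$. If $v$ is supported on levels at least $l$, then $WTv$ is supported on levels above $l$. The Gaussian Poincaré inequality, Equation (37) and *Lemma 2* give

$$\operatorname{Var}(\beta^\top v)\le C|v|^2\max_{a\text{ above level }l}\|\beta_a\|_{L^4}^2. \tag{38}$$

At the top level, $\beta$ is deterministic and its entries tend to zero. Descend through the levels, taking $v$ in (38) to be a coordinate vector. At each level, the means tend to zero by hypothesis and the variances tend to zero by (38). Since $\beta$ is bounded, convergence in $L^2$ implies convergence in $L^4$. Thus

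$$\max_a\|\beta_a\|_{L^4}\to0. \tag{39}$$

Inserting (39) into (38) proves (i).

*Part (ii).* Let $X=(\gamma_I,F)$. Let $g'$ be an independent copy of $g$, and put $g_\lambda=\lambda g+\sqrt{1-\lambda^2}\,g'$. For smooth $f$ with bounded gradient, the Gaussian covariance identity gives

$$\mathbb E[X_if(X)]=\sum_{i'}\mathbb E[\Gamma_{ii'}\,\partial_{i'}f(X)],\qquad\Gamma_{ii'}=\int_0^1\nabla X_i(g_\lambda)^\top\nabla X_{i'}(g)\,d\lambda. \tag{40}$$

Here $\mathbb E\Gamma=\operatorname{Cov}(X)$. We show that $\mathbb E|\Gamma-\mathbb E\Gamma|\to0$.

The entries of $\Gamma$ between two coordinates of $\gamma_I$ are constant. The entries between a coordinate of $\gamma_I$ and an entry of $F$ tend to zero in $L^2$, by (39) and the boundedness of $\nabla\psi$. In particular, $\operatorname{Cov}(\gamma_I,F)\to0$.

For two entries of $F$, let $b$ and $b'$ be their gradients with respect to the inputs $(h^0,g_0)$, evaluated at $g$ and $g_\lambda$, respectively. Their blocks $b_j$ and $b_j'$ at cell $j$ are level-zero sensitivities. The integrand in (40) is $b^\top Hb'$, where $H$ is block diagonal. Its block at cell $j$ is $\nabla\psi(\gamma_j)\nabla\psi(\gamma_{\lambda,j})^\top$, and its block at $g_0$ is the identity.

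The Jacobian $\nabla\psi$ need not be Lipschitz. Replace it by a Lipschitz function with the same uniform bound and with $L^2$ error at most $\eta$, and call the resulting matrix $\tilde H$. By Hölder's inequality and *Lemma 2*,

$$\mathbb E|b^\top(H-\tilde H)b'|\le C\eta\sum_j\|b_j\|_{L^4}\|b_j'\|_{L^4}\le C\eta. \tag{41}$$

Let $J$ be the Jacobian of $U$ with respect to $(h^0,g_0)$. For a fixed vector $v$, the chain rule gives $\mathrm d(b^\top v)=\beta^\top(\mathrm dD)Jv$. Apply the Poincaré inequality in $(g,g')$, differentiating $b$, $b'$ and $\tilde H$ in turn. With primes denoting quantities evaluated at $g_\lambda$, Equation (37) gives

$$\operatorname{Var}(b^\top\tilde Hb')\le C_\eta\,\mathbb E\Big[\sum_a\beta_a^2|(J\tilde Hb')_a|^2+\sum_a\beta_a'^2|(J'\tilde H^\top b)_a|^2+\sum_j|b_j|^2|b'_j|^2\Big]. \tag{42}$$

The vectors $J\tilde Hb'$, $J'\tilde H^\top b$ and $b'$ are finite sums of vectors covered by *Lemma 2*. By Cauchy–Schwarz, the right-hand side of (42) is at most

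$$C_\eta\max_a\big(\|\beta_a\|_{L^4}^2+\|\beta'_a\|_{L^4}^2\big).$$

This tends to zero by (39), uniformly in $\lambda$. Letting $\eta\downarrow0$ in (41) proves that $\mathbb E|\Gamma-\mathbb E\Gamma|\to0$.

Finally, apply (40) to complex exponentials. The characteristic function $\xi$ of $X$ satisfies

$$\nabla\xi(\omega)=-\operatorname{Cov}(X)\,\omega\,\xi(\omega)+o(1),$$

uniformly on bounded sets. Hence $X$ converges in law to the centered Gaussian vector with covariance $\lim\operatorname{Cov}(X)$. In this limit, $F$ is independent of $\gamma_I$. The entries of $X$ are centered Lipschitz functions of $g$, so their fourth moments are bounded, and the convergence also holds in $\mathsf W_2$. This proves (ii). □

## REFERENCES

[1] H. Zhang, J. Han, X. Wang, G. Li, and X.-P. Zhang, "Parameter convergence radar detector based on VAMP deep unfolding," arXiv preprint, Apr. 2025.

[2] L. Anitori, A. Maleki, M. Otten, R. G. Baraniuk, and P. Hoogeboom, "Design and analysis of compressed sensing radar detectors," *IEEE Trans. Signal Process.*, 2013.

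[3] S. Na, T. Huang, Y. Liu, T. Takahashi, Y. Kabashima, and X. Wang, "Compressed sensing radar detectors under the row-orthogonal design model: A statistical mechanics perspective," *IEEE Trans. Signal Process.*, 2023.

[4] M. Borgerding, P. Schniter, and S. Rangan, "AMP-inspired deep networks for sparse linear inverse problems," *IEEE Trans. Signal Process.*, 2017.

[5] S. Rangan, P. Schniter, and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, 2019.

[6] R. Dudeja, S. Sen, and Y. M. Lu, "Spectral universality of regularized linear regression with nearly deterministic sensing matrices," arXiv:2208.02753.

[7] T. Wang, X. Zhong, and Z. Fan, "Universality of approximate message passing algorithms and tensor networks," arXiv:2206.13037.

[8] N. Gorini, C. Jones, D. Kunisky, and L. Pesenti, "Universality of first-order methods on random and deterministic matrices," arXiv:2604.11729.

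[9] C. Millard, A. T. Hess, B. Mailhé, and J. Tanner, "Approximate message passing with a colored aliasing model for variable density Fourier sampled images," *IEEE Open J. Signal Process.*, 2020.

[10] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," in *Proc. COLT*, 2020.

[11] A. Montanari and Y. Wu, "Statistically optimal first order algorithms: A proof via orthogonalization," arXiv preprint, 2022.

[12] B. Tan, A. Yang, and C. Rush, "Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs," arXiv:2608.07432.

[13] A. Karan, K. Shah, S. Chen, and Y. C. Eldar, "Unrolled denoising networks provably learn optimal Bayesian inference," arXiv:2409.12947.

[14] M. Opper and O. Winther, "Expectation consistent approximate inference," *J. Mach. Learn. Res.*, 2005.

[15] A. K. Fletcher, M. Sahraee-Ardakan, S. Rangan, and P. Schniter, "Expectation consistent approximate inference: Generalizations and convergence," in *Proc. IEEE ISIT*, 2016.

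[16] S. Chatterjee, "Fluctuations of eigenvalues and second order Poincaré inequalities," *Probab. Theory Relat. Fields*, 2009.

[17] A. De and R. A. Servedio, "Efficient deterministic approximate counting for low-degree polynomial threshold functions," in *Proc. STOC*, 2014.

[18] D. Shlyakhtenko, "Random Gaussian band matrices and freeness with amalgamation," *Int. Math. Res. Not.*, 1996.

[19] M. Fathi, D. Mikulincer, and Y. Shenfeld, "Transportation onto log-Lipschitz perturbations," *Calc. Var. Partial Differ. Equ.*, 2024.

[20] A. M. Sinclair and R. R. Smith, *Finite von Neumann Algebras and Masas*. Cambridge Univ. Press, 2008.
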